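# On the Transfer of Reduced Bases Between Bloch Bands of Planar Scalar Media

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced bases for band structure calculations are normally trained on the bands they are meant to reproduce. We ask how a basis trained on one band performs on the others. We consider scalar waves in two-dimensional periodic media with real, bounded, measurable, uniformly positive coefficients, and we represent each Bloch mode by its full field on the unit cell. Suppose that a subspace approximates a single band to accuracy $\varepsilon$ on a set of wave vectors of positive area. We prove that it then approximates the first $J$ bands, over the whole Brillouin zone, to accuracy $C\varepsilon^{1-\eta}$. Here $J$ and $\eta\in(0,1)$ are arbitrary, $C$ does not depend on the subspace, and no spectral gap is needed. Consequently, the logarithms of the Kolmogorov $n$-widths of all bands are asymptotically equal. Moreover, the homogenization correctors of order at most $m$ generate a basis that converges on every band faster than any exponential in $m$. The constant $C$ is not explicit. The inequality fails in general for $\eta=0$, for training along a path, and for the periodic parts of the modes.

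**Keywords:** Kolmogorov $n$-width, band structure, reduced-order models, Bloch variety, propagation of smallness

## 1 Introduction

The band structure of a phononic or photonic crystal is obtained by solving an eigenvalue problem on the unit cell at many wave vectors. Reduced-order methods lower the cost by representing all the required modes in one small subspace.

*A first group* of results concerns the construction of this subspace. Shirley [2] and Hussein [3] use modes at a few wave vectors, taken from all bands up to the frequency of interest. Garrigue and Stamm [4] analyze bases made of parameter derivatives of eigenvectors, near the expansion point. Armstrong, Kuusi and Smart [5] show that polynomials corrected by higher-order cell solutions approximate static solutions on scales at least proportional to the degree, and represent entire solutions of slow exponential growth.

*A second group* concerns the best possible subspace. Srivastava [1] bounds the Kolmogorov $n$-width of an isolated band or cluster by $Ce^{-\beta n^{1/d}}$, with $\beta$ tied to the spectral gap, and observes different slopes for different bands. Hauck, Ma and Peterseim [6] bound the widths of local solution spaces of rough elliptic equations.

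In [1], each band is pictured as a separate sheet that the subspace must accommodate. This suggests a question: *if a subspace resolves a small piece of one sheet, how well does it resolve the others?* For full fields in planar scalar media, we show that it resolves them almost equally well. For every subspace $W$ and every $\eta\in(0,1)$,

$$
\text{error of }W\text{ on the first }J\text{ bands}\;\le\;C\,\bigl(\text{error of }W\text{ on the piece}\bigr)^{1-\eta},
$$

provided that the piece covers a set of wave vectors of positive area (Theorem 3.4).

The closest earlier results say that different bands are branches of one analytic function. For Schrödinger operators this is due to Kohn [7] in one dimension, Knörrer and Trubowitz [8] in two, and Liu [9] in general. Analytic continuation along a fixed chain of neighborhoods would give an inequality with some small positive exponent. Equality of the width asymptotics requires an exponent arbitrarily close to one, and this is our main contribution. We also need the absence of flat bands and the irreducibility of the Bloch variety. We know of no published version of either for measurable stiffness, so we prove both as auxiliary lemmas.

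Section 2 collects the analytic tools, and Section 3 proves the transfer inequality. Section 4 applies it to widths, bases and frequencies. Section 5 shows why the hypotheses are needed.

### 1.1 Problem formulation

Let the stiffness $A(x)$ be a real symmetric $2\times2$ matrix and the density $\rho(x)$ a real function. Both are measurable and $\mathbb Z^2$-periodic, with

$$
\gamma^{-1}I\le A\le\gamma I,\qquad \gamma^{-1}\le\rho\le\gamma .
$$

Other lattices reduce to this one by a linear change of variables. Put $L=-\rho^{-1}\operatorname{div}A\nabla$ and $Q=(-\frac12,\frac12)^2$, and write $B_r$ for the disc of radius $r$ about the origin. This setting covers acoustics, antiplane shear, and both polarizations of a planar photonic crystal.

For $k\in\mathbb C^2$ and $\lambda=\omega^2\in\mathbb C$, let $\mathcal N(k,\lambda)$ be the space of $H^1_{\rm loc}$ solutions of

$$
L\psi=\lambda\psi,\qquad \psi(x+\nu)=e^{ik\cdot\nu}\psi(x)\quad(\nu\in\mathbb Z^2).
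$$

A mode is *normalized* if $\int_Q\rho|\psi|^2=1$. The *Bloch variety* is

$$
X=\{(k,\lambda):\mathcal N(k,\lambda)\ne0\}\subset(\mathbb C^2/2\pi\mathbb Z^2)\times\mathbb C .
$$

For real $k$, its points are the bands $\lambda_1(k)\le\lambda_2(k)\le\cdots$.

### 1.2 Solution manifolds and patches

Fix a bounded open set $D\supset Q$, and let $V$ be $L^2(D)$ or $H^1(D)$. For $S\subset X$, the solution manifold $\mathcal M(S)\subset V$ consists of the restrictions of all normalized modes with $(k,\lambda)\in S$. These are full fields, as in the two-dimensional computations of [1], where the Bloch phases enter through the boundary conditions. For a subspace $W\subset V$, set

$$
E_S(W)=\sup_{\psi\in\mathcal M(S)}\operatorname{dist}_V(\psi,W),\qquad
d_n(\mathcal M(S))=\inf_{\dim W\le n}E_S(W).
$$

We call $S$ *bounded* if $\lambda$ and $\operatorname{Im}k$ are bounded on it.

**Definition 1.1 (Patch).** A *patch* is a bounded subset of $X$ whose wave vectors include a real set of positive area.

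One band over a small disc is a patch. So are the union $S_J$ of the first $J$ bands and the long-wave set

$$
\mathcal A_\delta=\{(k,\lambda)\in X: k\text{ real},\ \lambda\le\delta^2\}.
$$

## 2 Analytic Tools

We use Caccioppoli's inequality and De Giorgi's local bound without further comment.

### 2.1 The Bloch variety

Writing $\psi=e^{ik\cdot x}\tilde\psi$ gives an entire family $L(k)$ of type (B), with compact resolvent, acting on periodic functions [10]. Near a point $(k_*,\lambda_*)\in X$, the Riesz projector $P(k)$ for the eigenvalues close to $\lambda_*$ is holomorphic as a map from $L^2$ to $H^1$. Locally, $X$ is the zero set of the characteristic polynomial of $L(k)$ on the range of $P(k)$. Thus $X$ is a closed analytic hypersurface.

Delete from $X$ the points where it is not locally a graph over $k$, and those where $\dim\mathcal N$ exceeds its minimum on a component. They form an analytic set of dimension at most one. The remainder $X^\circ$ meets each irreducible component in a connected dense set, and $\mathcal N$ has local holomorphic frames over $X^\circ$.

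**Long waves.** For $k\in[-\pi,\pi]^2$, the min–max principle gives

$$
\gamma^{-2}|k|^2\le\lambda_1(k)\le\gamma^2|k|^2,\qquad \lambda_2(k)\ge\pi^2\gamma^{-2}.
$$

Hence $o=(0,0)$ is a simple eigenvalue and lies in $X^\circ$. For $\delta<1/\gamma$, the set $\mathcal A_\delta$ belongs to the first band, and it shrinks to $o$ as $\delta\to0$.

Continue the first mode to $k=(-it,0)$, with $t>0$ small, and fix the mean of its periodic part to be one. This gives a real solution

$$
\phi=e^{tx_1}\phi_0,\qquad L\phi=-s(t)\phi,\qquad s(t)=ct^2+O(t^3),\quad c>0, \tag{1}
$$

with $\phi_0$ periodic. As $t\to0$, $\phi\to1$ in $L^2_{\rm loc}$, and hence locally uniformly by De Giorgi's bound. We may therefore assume $\frac12\le\phi_0\le2$.

**Lemma 2.1 (No flat bands).** *There is no $\mu$ such that $(k,\mu)\in X$ for all $k$. Consequently, $\lambda$ is not constant on any open subset of $X$.*

The proof is in Appendix A.

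### 2.2 Coordinates adapted to a solution

We use the following facts about a $K$-quasiconformal map $\chi$ and its inverse [11]. The constants $C$ and $q>2$ depend only on $K$.

- Composition with $\chi$ changes Dirichlet integrals by at most the factor $K$.
- If $\chi$ maps $B_1$ onto itself and fixes $0$, then $|\chi(x)-\chi(x')|\le16|x-x'|^{1/K}$ (Mori) and $\|D\chi\|_{L^q(B_1)}\le C$ (Bojarski, after reflection).
- If $\chi$ maps the plane onto itself, it is quasisymmetric. The $L^q$ norm of $D\chi$ on a unit disc is at most $C$ times the diameter of the image of the doubled disc.

The next lemma is the classical Bers–Nirenberg device of adapting the coordinates to one solution.

**Lemma 2.2 (Adapted coordinates).** *Let $\Omega$ be $B_1$ or $\mathbb R^2$. Let $\sigma$ be a measurable real symmetric matrix field with $K^{-1}I\le\sigma\le KI$, and let $v$ be a real $H^1_{\rm loc}$ function on an open set $O\subset\Omega$. There is a $K$-quasiconformal map $\chi$ of $\Omega$ onto itself, fixing $0$, such that $\tilde v=v\circ\chi^{-1}$ satisfies*

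$$
\int m\,\sigma\nabla v\cdot\nabla(\varphi\circ\chi)\,dx=\int (m\circ\chi^{-1})\,\nabla\tilde v\cdot\nabla\varphi\,dy \tag{2}
$$

*for all bounded $m$ and all $\varphi\in H^1$ compactly supported in $\chi(O)$. If $O=\mathbb R^2$ and $\sigma,v$ are $1$-periodic in $x_2$, we can arrange that $\chi(x+e_2)=\chi(x)+e_2$.*

*Proof.* Where $\xi=\nabla v$ is defined and nonzero, let $T$ be the matrix with rows $\xi$ and $(\sigma\xi)^\perp$, the rotation of $\sigma\xi$ by $\pi/2$. Elsewhere let $T=I$. On the first set, $\det T=\xi\cdot\sigma\xi$ and

$$
|\xi|^2+|\sigma\xi|^2\le(K+K^{-1})\det T .
$$

So $T$ has distortion at most $K$. The measurable Riemann mapping theorem gives $\chi$ such that $D\chi$ is a conformal matrix times $T$. Therefore

$$
\hat\sigma:=\det(D\chi)\,(D\chi^{\top}D\chi)^{-1}=\det T\,(T^\top T)^{-1}.
$$

Since $T^\top e_1=\xi$ and $T\sigma\xi=(\det T)e_1$, we have $\hat\sigma\xi=\sigma\xi$. A change of variables now gives (2).

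In the periodic case, normalize $\chi(e_2)=e_2$. By uniqueness, $\chi$ conjugates the translation by $e_2$ to a conformal automorphism of the plane. This automorphism has no fixed point and sends $0$ to $e_2$, so it is the same translation. ∎

### 2.3 Upper limits of subharmonic functions

Let $h$ be the upper limit of a sequence $h_n$ of plurisubharmonic functions on a connected complex manifold, locally uniformly bounded above. Let $h^*$ be its upper semicontinuous regularization. We use three standard facts [12].

- The function $h^*$ is plurisubharmonic or identically $-\infty$, and $h=h^*$ outside a pluripolar set.
- If $h\le c$ almost everywhere, then $\limsup_n\max_F h_n\le c$ on every compact set $F$ (Hartogs' lemma).
- A pluripolar subset of $\mathbb C^2$ meets $\mathbb R^2$ in a set of zero area.

The following maximum principle is a variant of Tsuji's theorem [13] that a coordinate on an entire curve omits at most a polar set.

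**Lemma 2.3 (Maximum principle on a curve).** *Let $\mathcal R$ be a connected Riemann surface, and let $(\zeta,\lambda):\mathcal R\to\mathbb C^2$ be proper and holomorphic, with both components nonconstant. Let $I\subset\mathbb R$ be a compact interval of positive length, and let $\kappa\ge0$. If $v\le0$ is subharmonic on $\mathcal R$ and $v\le-\kappa$ on $\lambda^{-1}(I)$, then $v\le-\kappa$ everywhere.*

*Proof.* Take $\Lambda$ large. By properness, $\zeta$ has finitely many zeros in $\{|\lambda|\le\Lambda\}$. Choose a nonzero polynomial $\Pi$ such that $F=\Pi(\lambda)/\zeta$ is holomorphic on this set. Again by properness, $F$ tends to zero at infinity in the set, so we may assume $|F|\le1$ there.

Let $\omega_\Lambda$ be the harmonic measure of $I$ in $B_\Lambda\setminus I$. For $\epsilon>0$, the function

$$
v+\epsilon\log|F|+\kappa\,\omega_\Lambda(\lambda)
$$

is subharmonic on $\lambda^{-1}(B_\Lambda\setminus I)$. It is nonpositive on the boundary and tends to $-\infty$ at infinity, so it is nonpositive. Letting $\epsilon\to0$ gives $v\le-\kappa\omega_\Lambda(\lambda)$ off the zeros of $F$, and then at those zeros by the sub-mean inequality. Finally, $\omega_\Lambda\to1$ as $\Lambda\to\infty$. ∎

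## 3 Transfer Analysis for the Bloch Eigenvalue Problem

The distance to a subspace is attained by a functional that annihilates the subspace. We therefore study functionals that are very small on a patch.

**Test sequences.** A *test sequence* consists of numbers $\ell_n\to\infty$ and linear functionals $f_n$ with

$$
|f_n(v)|\le\|v\|_{H^1(B_{r_n})},\qquad 1\le r_n=o(\ell_n).
$$

For $p\in X$, let $|f_n|(p)$ be the maximum of $|f_n(\psi)|$ over normalized $\psi\in\mathcal N(p)$. Define

$$
h(p)=\limsup_{n\to\infty}\ell_n^{-1}\log|f_n|(p).
$$

Modes grow at most exponentially, locally uniformly in $p$, so $h\le0$. In a local holomorphic frame $(\psi_i)$ on $X^\circ$,

$$
\log|f_n|=\max_i\log|f_n(\psi_i)|+O(1),
$$

with a remainder bounded independently of $n$. Hence Section 2.3 applies to $h$ on $X^\circ$, and also to its pullback to a curve in $X^\circ$.

We first treat sequences that are small on long waves. For a fixed $\delta<1/\gamma$, assume that

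$$
|f_n|\le e^{-\ell_n}\ \text{ on }\mathcal A_\delta\ \text{ for all large }n. \tag{3}
$$

### 3.1 From long waves to negative $\lambda$

Step 2 of the next proof uses the method of Kenig, Silvestre and Wang [14]: divide by a positive solution, pass to a $\bar\partial$ equation, and apply the three-circle theorem. The point here is that the three-circle exponent tends to one.

**Proposition 3.1 (Smallness at negative $\lambda$).** *Assume (3). There is a constant $C$ such that, for all small $t>0$, we have $h\le-1+Ct$ at every point of $X$ with $\lambda=-s(t)$.*

*Proof.* We drop the index $n$ and write $s=s(t)\in(0,1)$. The symbol $\Theta$ denotes any factor $e^{Ct\ell+o(\ell)}$ in which $C$ depends only on $\gamma$ and $\delta$. The $o(\ell)$ term may depend on any fixed parameter. An unlabelled norm is that of $L^2(\mathbb R^2,\rho)$.

**Step 1: the far field is small.** Let $u_s\in H^1(\mathbb R^2)$ solve

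$$
\int A\nabla u_s\cdot\nabla v+s\rho u_sv=f(v)\qquad(v\in H^1(\mathbb R^2)). \tag{4}
$$

Define $u_1$ in the same way, with $1$ in place of $s$. With $G=(1+L)^{-1}$,

$$
u_s=\sum_{j\ge0}(1-s)^jG^ju_1 . \tag{5}
$$

Apply the Combes–Thomas identity

$$
\operatorname{Re}\int A\nabla v\cdot\nabla(w^2\bar v)=\int A\nabla(wv)\cdot\nabla(w\bar v)-\int|v|^2A\nabla w\cdot\nabla w
$$

to bounded truncations of $w=e^{|x|/(2\gamma)}$. The last integral is at most $\frac14\|wv\|^2$. It follows that

$$
\|wGv\|\le2\|wv\|,\qquad \|wu_1\|_{H^1}\le e^{o(\ell)}.
$$

In particular, the equation for $u_1$ can be tested against a Bloch mode with real $k$. This gives $\int\rho u_1\bar\psi=f(\bar\psi)/(1+\lambda)$. The manifold $\mathcal M(\mathcal A_\delta)$ is closed under conjugation, so (3) and Parseval's identity for the Bloch transform yield

$$
\|1_{[0,\delta^2]}(L)u_1\|\le e^{-\ell}.
$$

Put $N=\lceil2\ell/\delta^2\rceil$ and $R=12\gamma\ell/\delta^2$. For $j\ge N$,

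$$
\|G^ju_1\|\le e^{-\ell}+(1+\delta^2)^{-N}\|u_1\|\le Ce^{-\ell}.
$$

For $j<N$, the norm of $G^ju_1$ on $\{|x|>R/2\}$ is at most $2^je^{-3\ell/\delta^2+o(\ell)}$. Summing (5), we obtain

$$
\|u_s\|\le C/s,\qquad \|u_s\|_{L^2(|x|>R/2)}\le e^{-\ell+o(\ell)}. \tag{6}
$$

**Step 2: smallness propagates inward.** We claim that, for every fixed $\epsilon\in(0,\frac14)$,

$$
\|u_s\|_{L^2(\epsilon R<|x|<R)}\le\Theta e^{-\ell}. \tag{7}
$$

Let $u$ be the real or imaginary part of $u_s$. It solves $(L+s)u=0$ for $|x|>r$. With $\phi$ from (1), set

$$
v(x)=(u/\phi)(Rx),\qquad \sigma(x)=(\phi_0^2A)(Rx),\qquad a=2r/R .
$$

Then $a\to0$, and

$$
\operatorname{div}\bigl(e^{2tRx_1}\sigma\nabla v\bigr)=0\qquad(|x|>a/2).
$$

The exponential weight and its inverse are at most $\Theta$ on $B_2$, and $1/a\le R$. Thus (6) and Caccioppoli's inequality give

$$
\|\nabla v\|_{L^2(a<|x|<1)}\le\Theta,\qquad \|v\|_{H^1(2/3<|x|<1)}\le\Theta e^{-\ell}. \tag{8}
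$$

Apply Lemma 2.2 in $B_1$, with $K=4\gamma$ and $O=\{a<|x|<1\}$. On $\chi(O)$,

$$
\operatorname{div}(e^{2\beta}\nabla\tilde v)=0,\qquad \beta=tR\,(\chi^{-1})_1,\qquad \|\nabla\beta\|_{L^q(B_1)}\le CtR .
$$

Hence $\Delta\tilde v=-2\nabla\beta\cdot\nabla\tilde v$. Since $\tilde v$ is real, $g=\partial\tilde v$ satisfies $\bar\partial g=bg$ with $|b|\le|\nabla\beta|$.

Extend $b$ by zero, and let $\mathcal Cb$ be its Cauchy transform. Because $q>2$, we have $\|\mathcal Cb\|_\infty\le CtR$. The function $H=e^{-\mathcal Cb}g$ is holomorphic on $\chi(O)$, and $|H|$ is comparable to $|\nabla\tilde v|$ within a factor $\Theta$.

Put $a'=16a^{1/K}$ and $c=\frac12 48^{-K}$. Mori's theorem shows that

- $\chi(O)$ contains $\{a'<|y|<1\}$;
- $\chi(\{2/3<|x|<1\})$ contains $\{1-2c<|y|<1\}$;
- $|\chi(x)|\ge(\epsilon/16)^K$ whenever $|x|\ge\epsilon$.

By (8) and the mean value property,

$$
|H|\le\Theta\ \text{ on }|y|=2a',\qquad |H|\le\Theta e^{-\ell}\ \text{ on }|y|=1-c .
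$$

Hadamard's theorem gives, between these circles,

$$
|H(y)|\le\Theta e^{-\theta\ell},\qquad \theta=\frac{\log(|y|/2a')}{\log((1-c)/2a')}.
$$

Since $a'\to0$, the exponent $\theta$ tends to one uniformly on $(\epsilon/16)^K\le|y|\le1-c$. The region $|y|>1-c$ is covered directly by (8). Returning to $x$, we find

$$
\|\nabla v\|_{L^2(\epsilon<|x|<1)}\le\Theta e^{-\ell}.
$$

Poincaré's inequality and the second bound in (8) give the same estimate for $v$. This proves (7).

**Step 3: Green's identity.** Let $\psi\in\mathcal N(k,-s)$ be normalized. Take a cutoff $\vartheta$ equal to one on $B_{2\epsilon R}$ and supported in $B_{3\epsilon R}$. For large $n$, equation (4) and the equation for $\psi$ give

$$
f(\psi)=f(\vartheta\psi)=\int A\nabla\vartheta\cdot(\psi\nabla u_s-u_s\nabla\psi).
$$

By (7) and Caccioppoli's inequality,

$$
|f(\psi)|\le\Theta\,e^{-\ell}e^{3\epsilon R|\operatorname{Im}k|}.
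$$

Let $n\to\infty$ and then $\epsilon\to0$. The dependence on $k$ disappears, which proves the proposition. ∎

### 3.2 From negative $\lambda$ to every band

**Proposition 3.2 (Transfer from long waves).** *If (3) holds, then $h\le-1$ on $X^\circ$.*

*Proof.* Fix $(k_*,\lambda_*)\in X^\circ$. By Lemma 2.1, there is a direction $e\in\mathbb C^2$ along which the local branch $\lambda(k)$ is nonconstant. Consider the closed analytic curve

$$
\{(\zeta,\lambda)\in\mathbb C^2:(k_*+\zeta e,\lambda)\in X\}.
$$

Let $\mathcal R$ be the normalization of its irreducible component through $(0,\lambda_*)$. The map $\mathcal R\to\mathbb C^2$ is proper, both components are nonconstant, and all points outside a discrete subset of $\mathcal R$ lie over $X^\circ$.

Pull $h$ back to those points and regularize it. The result $v$ is nonpositive and dominates the pullback. If $v\equiv-\infty$, we are done. Otherwise $v$ extends to a subharmonic function on $\mathcal R$ that agrees with the pullback outside a polar set.

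Take $I=-s([t/2,t])$. By Proposition 3.1, $v\le-1+Ct$ on $\lambda^{-1}(I)$ outside a polar set. Every point of $\lambda^{-1}(I)$ lies on an arc contained in that set. An arc is non-thin at each of its points and remains so after a polar set is removed [15]. Hence the bound holds on all of $\lambda^{-1}(I)$.

Lemma 2.3 gives $h(k_*,\lambda_*)\le-1+Ct$. Now let $t\to0$. ∎

### 3.3 From an arbitrary patch to every band

To start from a higher band, we need to connect it to the first. Proposition 3.2 supplies the connection.

**Lemma 3.3 (Connectedness).** *The manifold $X^\circ$ is connected, and its points are algebraically simple eigenvalues.*

*Proof.* Let $X_0$ be the irreducible component through $o$, and take $\delta$ so small that $\mathcal A_\delta\subset X_0$. Suppose that $X\ne X_0$. By Lemma 2.1, there is a point $p_*=(k_*,\lambda_*)\in X^\circ\setminus X_0$ with $\sin\sqrt{\lambda_*}\ne0$.

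Write $z=(e^{ik_1},e^{ik_2})$. Cartan's theorem B gives a holomorphic function

$$
F=\sum_{\nu\in\mathbb Z^2,\ j\ge0}c_{\nu j}z^\nu\lambda^j
$$

on $(\mathbb C^*)^2\times\mathbb C$ with $F|_{X_0}=0$ and $F(p_*)=1$. Let $F_n$ be its truncation to $|\nu|\le n$ and $j\le n$. The coefficients decay faster than any exponential. Hence $|F_n|\le e^{-\ell_n}$ on $\mathcal A_\delta$ for some sequence with $\ell_n/n\to\infty$.

For $j\le n$, put

$$
g_{nj}(\lambda)=\lambda^j\bigl(\sin\sqrt\lambda/\sqrt\lambda\bigr)^{2n}.
$$

Then $g_{nj}(\omega^2)=(\sin\omega)^{2j}(\sin\omega/\omega)^{2(n-j)}$ is the cosine transform of a measure on $[-2n,2n]$ of total variation at most one. Waves governed by $L$ travel at speed at most $\gamma$ [16]. So $g_{nj}(L)$ is a contraction that enlarges supports by at most $2\gamma n$. It therefore acts on $L^2_{\rm loc}$. By local uniqueness for the wave equation, it multiplies any solution of $L\psi=\lambda\psi$ by $g_{nj}(\lambda)$.

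Choose a normalized $\psi_*\in\mathcal N(p_*)$, and set

$$
f_n(v)=c_0\sum_{|\nu|\le n,\ j\le n}c_{\nu j}\int_Q\rho(x)\,\overline{\psi_*(x)}\,\bigl(g_{nj}(L)v\bigr)(x+\nu)\,dx .
$$

For a small fixed $c_0\in(0,1]$, this is a test sequence with $r_n=O(n)$. On a Bloch mode,

$$
f_n(\psi)=c_0F_n(z,\lambda)\bigl(\sin\sqrt\lambda/\sqrt\lambda\bigr)^{2n}\int_Q\rho\,\overline{\psi_*}\,\psi .
$$

Thus (3) holds. However, $|f_n(\psi_*)|\ge e^{-Cn}$ for large $n$, so $h(p_*)=0$. This contradicts Proposition 3.2.

Hence $X=X_0$, and $X^\circ$ is connected. The algebraic multiplicity is locally constant on $X^\circ$ and equals one at $o$. ∎

**Theorem 3.4 (Transfer between bands).** *Let the medium be as in Section 1.1. Let $S$ be a patch, let $S'\subset X$ be bounded, and let $0<\eta<1$. There is a constant $C$, depending only on the medium, $V$, $S$, $S'$ and $\eta$, such that*

$$
E_{S'}(W)\le C\,E_S(W)^{1-\eta}\qquad\text{for every subspace }W\subset V. \tag{9}
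$$

*Proof.* Suppose not. Then there are subspaces $W_n$ and modes $\psi_n\in\mathcal M(S')$ with

$$
\operatorname{dist}(\psi_n,W_n)>nE_S(W_n)^{1-\eta}.
$$

Choose a unit functional $f_n$ on $V$ that vanishes on $W_n$ and satisfies $f_n(\psi_n)=\operatorname{dist}(\psi_n,W_n)$. Define $\ell_n$ by

$$
f_n(\psi_n)=n\,e^{-(1-\eta)\ell_n}. \tag{10}
$$

Since $\mathcal M(S')$ is bounded in $V$, we have $\ell_n\to\infty$. This is a test sequence with fixed $r_n$, and $|f_n|\le e^{-\ell_n}$ on $S$.

**The function $h^*$ is constant.** Suppose that $h^*(o)<-c$ for some $c>0$. Upper semicontinuity and Hartogs' lemma give $|f_n|\le e^{-c\ell_n}$ on a neighborhood of $o$ for large $n$. This neighborhood contains some $\mathcal A_\delta$. Proposition 3.2, applied with $c\ell_n$ in place of $\ell_n$, gives $h^*\le-c$ on $X^\circ$.

Together with $h^*\le0$, this shows that $h^*\le h^*(o)$ everywhere. By Lemma 3.3 and the maximum principle, $h^*$ is constant, possibly $-\infty$.

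**The constant is at most $-1$.** The sets $X\setminus X^\circ$ and $\{h\ne h^*\}$ have pluripolar projections to $k$-space. Since $S$ is a patch, some point of $S$ lies in neither set. At that point $h^*=h\le-1$. Hence $h\le-1$ throughout $X^\circ$.

**The bound is uniform, including at crossings.** Pass to a subsequence along which the points $(k_n,\lambda_n)$ of the modes $\psi_n$ converge to some $(k_*,\lambda_*)\in X$. With the Riesz projector of Section 2.1, define functionals on periodic $L^2$ by

$$
\Phi_n(k)u=f_n\bigl(e^{ik\cdot x}P(k)u\bigr).
$$

They are holomorphic and uniformly bounded near $k_*$, so $\ell_n^{-1}\log\|\Phi_n(k)\|$ is plurisubharmonic.

For almost every complex $k$ near $k_*$, all eigenvalues in the cluster lie in $X^\circ$. For such $k$, Lemma 3.3 shows that $P(k)$ is a finite sum of projections onto eigenvectors. Therefore

$$
\limsup_n\ell_n^{-1}\log\|\Phi_n(k)\|\le-1\quad\text{almost everywhere}.
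$$

Hartogs' lemma makes this bound uniform near $k_*$. For large $n$, the periodic part of $\psi_n$ lies in the range of $P(k_n)$ and has bounded norm. Thus $|f_n(\psi_n)|\le e^{-\ell_n+o(\ell_n)}$, which contradicts (10). ∎

The target $S'$ may contain crossings of any kind. It may also contain evanescent modes, such as those of the $k(\omega)$ problem inside a band gap.

## 4 Consequences for Reduced-Order Models

### 4.1 All bands have the same width asymptotics

**Corollary 4.1 (Equal widths).** *For any two patches $S$ and $S'$,*

$$
\lim_{n\to\infty}\frac{\log d_n(\mathcal M(S'))}{\log d_n(\mathcal M(S))}=1 .
$$

*Moreover, the modes of any patch span a dense subspace of $L^2(Q)$.*

*Proof.* Let $W$ be the closed span of $\mathcal M(S)$ in $V$. By (9), it contains every mode. The modes at $k=0$ are complete in $L^2(Q)$. This proves density and shows that all the widths are positive.

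The widths tend to zero, because Rellich's theorem and Caccioppoli's inequality make $\mathcal M(S)$ relatively compact in $V$. Now take the infimum over $\dim W\le n$ in (9), exchange $S$ and $S'$, and let $\eta\to0$. ∎

Thus, for full fields, neither the band index, nor the size of the patch, nor the number of bands affects the leading order of $\log d_n$. In particular, neither does the difference between the gaps of two bands. By (9), spaces that attain this leading order on one patch attain it on all patches.

### 4.2 A basis from a single mode

Suppose that band $j$ is simple at a real $k_0$, and let $\psi_k$ be a nonvanishing holomorphic choice of its mode near $k_0$. Put

$$
\mathcal P_m=\operatorname{span}\{\partial_k^\alpha\psi_k|_{k=k_0}:|\alpha|\le m\},\qquad \dim\mathcal P_m\le\tfrac12(m+1)(m+2).
$$

**Corollary 4.2 (Global convergence of a local basis).** *For every bounded $S'\subset X$,*

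$$
\lim_{m\to\infty}E_{S'}(\mathcal P_m)^{1/m}=0 .
$$

*Proof.* Let $S$ be band $j$ over a real disc of small radius $\delta$ about $k_0$. Taylor's theorem gives $E_S(\mathcal P_m)\le C(C\delta)^{m+1}$, with $C$ independent of $\delta$ and $m$. By (9) with $\eta=\frac12$, the upper limit in question is at most $(C\delta)^{1/2}$. Let $\delta\to0$. ∎

For $j=1$ and $k_0=0$, the basis consists of polynomials in $x$ whose periodic coefficients are the higher-order homogenization correctors [17, 5]. They are computed recursively from static cell problems, with no eigenvalue solve. The Taylor series itself describes only the first band near $k=0$. The span of its coefficients resolves every band across the zone.

### 4.3 Frequencies

Take $D=(-1,1)^2$, $V=H^1(D)$ and $\vartheta(x)=(1-|x_1|)_+(1-|x_2|)_+$. For real $k$, define

$$
T(k)v=\sum_{\nu\in\mathbb Z^2}e^{ik\cdot\nu}(\vartheta v)(\,\cdot-\nu).
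$$

This map is uniformly bounded from $V$ into the $H^1$ fields that satisfy the Bloch condition, and it fixes every mode with wave vector $k$. The reduced matrices involve only the phases $e^{ik\cdot\nu}$ with $\nu\in\{-1,0,1\}^2$, which is the affine structure used in [1].

Let $W$ be finite-dimensional, and let $\tilde\lambda_j(k)$ be the Ritz values on $T(k)W$. The standard Rayleigh–Ritz estimate [18] bounds $\tilde\lambda_j-\lambda_j$, for $j\le J$, by a constant times the squared energy error of the first $J$ modes, once that error is small. Theorem 3.4 therefore gives, for any patch $S$ with $E_S(W)$ sufficiently small,

$$
0\le\tilde\lambda_j(k)-\lambda_j(k)\le C\,E_S(W)^{2-\eta}\qquad(j\le J,\ k\text{ real}).
$$

## 5 Explorations for a Homogeneous Medium

The medium $A=I$, $\rho=1$ already shows the limits of Theorem 3.4. Fix $\varphi\in C_0^\infty(Q)$ with $\int\varphi=1$. For a nonzero polynomial $\Pi$, let $W=\ker f$, where

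$$
f(v)=\int v\,\Pi(i\nabla)\varphi,\qquad f(e^{i\xi\cdot x})=\Pi(\xi)\int\varphi\,e^{i\xi\cdot x}.
$$

Then $E_S(W)=\sup_S|f|/\|f\|$.

**The exponent cannot be one.** Take $\Pi=\xi_1^m$ and $\delta$ small. The ratio $E_{\mathcal A_{2\delta}}(W)/E_{\mathcal A_\delta}(W)$ is at least a constant times $2^m$.

**A path is not enough.** Along $\Gamma$–$X$–$M$–$\Gamma$, the first $J$ bands are spanned by plane waves whose vectors $\xi$ lie on finitely many lines. If $\Pi$ vanishes on these lines, then $W$ has zero error on the path and positive error on the first band inside the zone.

**The full field is needed.** Inside the zone, the periodic part of the first mode is constant. The constants do not approximate the periodic part of the second mode.

**The scalar planar setting matters.** In homogeneous isotropic plane elasticity, the divergence-free fields contain all shear waves and miss the pressure waves. In three dimensions, an inhomogeneous medium gives a scalar counterexample. Filonov [19] constructed a Hölder continuous stiffness with a compactly supported eigenfunction. Place its support inside a cell and extend the medium periodically. The orthogonal complement of this eigenfunction contains every mode of any other frequency, but misses the flat band that it generates.

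## 6 Conclusions

For full fields in a planar scalar medium, the accuracy of any subspace on one patch controls its accuracy on every bounded part of the Bloch variety, with an arbitrarily small loss in the exponent. The bands therefore share the leading order of their logarithmic widths, and the derivatives of a single mode suffice to resolve them all.

The result concerns the continuous problem, and its constant comes from a compactness argument. That constant may be large for a small patch or a high band, so we make no claim about performance at moderate basis sizes. Natural next steps are an explicit constant, a version uniform under mesh refinement, and the case of piecewise constant media in three dimensions.

## Appendix A: Proof of Lemma 2.1

We combine Kuchment's construction of rapidly decaying solutions [20, §4.1] with an estimate of Thomas type [21]. Isothermal coordinates were used for this purpose with regular metrics in [22]; here we use Lemma 2.2.

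Suppose that $(k,\mu)\in X$ for all $k$. Then $\mu$ is real.

**A rapidly decaying solution.** Set $k_2=0$ and $z=e^{ik_1}$. Outside a discrete set, the kernels of a holomorphic Fredholm family in one variable are the fibers of a holomorphic vector bundle, which extends across that set. On $\mathbb C^*$ such a bundle is trivial. So there is a nonzero holomorphic family of modes $\psi_z=\sum_{j\in\mathbb Z}v_jz^j$ with eigenvalue $\mu$.

The Bloch condition gives $v_j(x+e_1)=v_{j-1}(x)$. By Cauchy's estimates, $v_0$ decays faster than every exponential in $x_1$. It is nonzero and $1$-periodic in $x_2$. Taking its real or imaginary part, we obtain a real solution $v\ne0$ of $Lv=\mu v$ with the same properties.

**Change of coordinates.** Apply the periodic form of Lemma 2.2 with $\sigma=A$. Then

$$
-\Delta\tilde v=U\tilde v,\qquad U=\mu\,(\rho\circ\chi^{-1})\det D\chi^{-1}.
$$

The maps $\chi^{\pm1}$ commute with translation by $e_2$. Quasisymmetry therefore bounds the diameters of the images of unit discs uniformly. It follows that $\tilde v$ decays faster than every exponential in $y_1$, and that $U$ is uniformly bounded in $L^{q/2}$ on unit squares. Let $r\in(1,\infty)$ be the exponent conjugate to $q/2$.

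**The estimate.** For $\tau\in\pi+2\pi\mathbb N$, the function $Z=e^{\tau y_1}\tilde v$ is bounded and rapidly decaying on the cylinder $\mathbb R\times(\mathbb R/\mathbb Z)$. It solves

$$
-\bigl((\partial_1-\tau)^2+\partial_2^2\bigr)Z=UZ .
$$

On the Fourier mode $e^{i\kappa y_1+imy_2}$, with $m\in2\pi\mathbb Z$, the operator has the nonvanishing symbol $(m+\tau-i\kappa)(m-\tau+i\kappa)$. Hence $Z=g*(UZ)$, where $g=\sum_mg_m(y_1)e^{imy_2}$.

Up to sign, $g_m$ is the convolution of two one-sided exponentials with rates $a_m=\bigl||m|-\tau\bigr|\ge\pi$ and $b_m=|m|+\tau\ge a_m$. Thus $|g_m(y_1)|\le4b_m^{-1}e^{-a_m|y_1|/2}$, and

$$
\sum_{j\in\mathbb Z}\|g\|_{L^r(j<y_1<j+1)}\le C\sum_m a_m^{-1/r}b_m^{-1}\le C\tau^{-1/r}.
$$

Hölder's inequality gives $\|Z\|_\infty\le C\tau^{-1/r}\|Z\|_\infty$. For large $\tau$ this forces $Z=0$, a contradiction.

Finally, if $\lambda=\mu$ on an open subset of $X$, then the analytic set $\{k:(k,\mu)\in X\}$ has interior and so contains every $k$. This proves the second assertion. ∎
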